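# Packet-Level Equilibrium of the Rate Control Protocol: A Sharp Collapse Threshold and the Value of Queue Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the Rate Control Protocol (RCP) at the packet level, on one link with Poisson sources, fixed round trip times and an unbounded buffer. Let $a$ be the rate gain, $b$ the queue gain and $N$ the bandwidth-delay product. In the regime of the small buffer fluid model, where $b$ is small and $bN$ is large, we find an exact threshold $a^\star$. For $a\le a^\star$, the long-run utilization and mean queue agree asymptotically with the fluid equilibrium. For $a>a^\star$, the long-run utilization is $O(1/(bN))$ from every initial state, although the fluid model is locally stable for all $a<\pi/4$. The threshold is $1/e$ for a common round trip time and can be arbitrarily small otherwise.

We also bound what any use of the queue can gain. Let $N\to\infty$, let the fraction $\varepsilon$ of unused capacity tend to zero at most polynomially fast, and take $a<1/2$, or $a<\pi/2$ with a common round trip time. If $\varepsilon\sqrt N\to\infty$, RCP without queue feedback has asymptotically the smallest mean queue of all protocols that control a Poisson rate under the same minimum delay. In all cases it is within a constant factor of the smallest.

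## I. Introduction

Explicit congestion control aims to keep links busy and queues short by letting routers tell sources how fast to send. In RCP [2], a router adjusts a common rate using two signals: the mismatch between load and capacity, and the size of its queue. Whether the second signal should be used is an open design question [1], [6], [7].

The evidence so far comes from fluid models and simulations. In [3], local stability is studied for a fluid queue that switches at zero (Model A). In [4], the queue is replaced by its stationary mean at the current load (Model B), and local stability is proved for $a<\pi/4$ with queue feedback and for $a<\pi/2$ without it. The Poisson simulations in [4] show oscillations when queue feedback is present, and [5] proposes a queue independent controller. Valluri [1] gives exact local conditions for Model B and the non-switched Model A, argues that the appropriate model depends on time scales, and attributes the simulated oscillations to a Hopf bifurcation. Later, [7] shows that this bifurcation can be subcritical. Finally, [6] proves global stability of Model B on one link for $a<1/2$ without queue feedback, and for $a$ of order $\sqrt b$ and restricted initial loads with it.

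These results do not say whether the packet system follows the fluid model in the long run. Nor do they say whether some better use of the queue would pay off. In this paper, we address both questions for a single link with Poisson sources, fixed round trip times and an unbounded buffer.

- With $b$ small and $bN$ large, the equilibrium of Model B is asymptotically correct exactly when $a\le a^\star$, where $a^\star\le 1/e$ is explicit. Above $a^\star$, the long-run throughput is bounded independently of the link capacity (Theorem 1). The threshold is thus not the Hopf boundary.
- At the same utilization, and with a gain that stabilizes its fluid equation, RCP without queue feedback has asymptotically the smallest mean queue of any delayed rate control. It stays within a constant factor when the unused fraction is as small as any fixed power of $1/N$ (Theorems 2 and 3).

Several ideas come from elsewhere. That different queueing regimes call for different fluid models is argued for TCP in [8]. The number $a^\star$ is the classical oscillation threshold of a linear delay equation [9]. Comparing the costs of entering and leaving a cycle is the idea of metastability [10], and the square root cost of a large area under a busy period is studied in [11]. Our lower bound adapts a convexity argument of Xin and Goldberg [12] for lost sales inventory models, and its two regimes have counterparts in [13], [14]. A protocol independent bound for randomly varying capacity appears in [15].

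Section II defines the model and proves the theorems. Section III concludes.

## II. Equilibrium Analysis of Packet-Level RCP

### A. The model

Take the mean round trip time (RTT) as the unit of time, and let the link serve $N$ packets per unit time. A fraction $\nu_i$ of the finitely many flows has RTT $\tau_i>0$, so $\sum_i\nu_i\tau_i=1$. Write
$$T_0=\min_i\tau_i,\qquad T_1=\max_i\tau_i,\qquad (\nu*f)(t)=\sum_i\nu_if(t-\tau_i).$$

The router targets the load $n=\gamma N\ge1$. Let $e^{u(t)}$ be its advertised rate divided by the fair share of $n$. The arrival process $A$ has intensity $ny(t-)$, and $Q$ is the workload in packets:
$$du=a(1-bQ)\,dt-\frac an\,dA,\qquad y=\nu*e^u,\qquad dQ=dA-N1_{\{Q>0\}}\,dt. \tag{1}$$
*With queue feedback* means $b>0$ and $\gamma=1$. *Without queue feedback* means $b=0$ and $\gamma<1$. The initial data are any $Q(0)\ge0$ and any continuous $u$ on $[-T_1,0]$. They are deterministic and may depend on the parameters.

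Replacing $dA$ by $ny\,dt$ gives Model A, with queue parameter $\beta=abN$. Replacing also $Q$ by $y/(2(1-y))$ gives Model B with a fixed mean RTT. At the equilibrium of Model B, $1-y\sim\sqrt{b/2}$ for small $b$, and the queue relaxes in a time of order $1/(bN)$. Its premise of a rapidly fluctuating queue therefore means that $bN$ is large.

Put $\langle X\rangle=\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb EX(r)\,dr$. The utilization is $\rho=\gamma\langle y\rangle$ and the mean queue is $\bar Q=\langle Q\rangle$. Define
$$a^\star=\max_{\kappa>0}\ \frac{\kappa}{\sum_i\nu_ie^{\kappa\tau_i}}. \tag{2}$$
By Jensen's inequality $a^\star\le1/e$, with equality for a common RTT.

#### 1) Conventions

We fix $a>0$ and the RTT distribution. Positive constants $c,C$ depend only on these and on any indicated subscript. The starting point of "for large $t$" may depend on all parameters and on the initial data.

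We construct $A$ by thinning a unit Poisson measure on $\mathbb R\times\mathbb R_+$, with filtration $(\mathcal F_t)$. Comparison Poisson processes are thinned from the same measure. Given the past at a stopping time, the intensity is known for the next $T_0$ time units, and the arrivals there are Poisson. Let $\Lambda=\int ny\,dt$ and $M=A-\Lambda$. For bounded predictable $g$,
$$\exp\Big(\int g\,dA-\int(e^g-1)\,d\Lambda\Big)\quad\text{is a supermartingale.} \tag{3}$$
From (1),
$$d(Q^2)=-2NQ\,dt+(2Q_-+1)\,dA, \tag{4}$$
$$u(t)\le u(r)+a(t-r)-ab\int_r^tQ\qquad(0\le r\le t). \tag{5}$$
In particular, all moments are finite on bounded time intervals. For $r\ge T_1$, (5) gives
$$y(r)\ge e^{-a(t-r)}y(t)\ \ (r\le t),\qquad y(r)\ge e^{u(t)-a(t-r+T_1)}\ \ (r\le t+T_0). \tag{6}$$

Set $\|X\|_p=\limsup_{t\to\infty}(\mathbb E\sup_{[t-1,t]}|X|^p)^{1/p}$. We write $X=O_*(v)$ if $\|X\|_p\le C_pv$ for every $p\ge1$. Such bounds multiply by Hölder's inequality. They are preserved by convolution with an exponentially decaying kernel.

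#### 2) Preliminary estimates

For a process $X$, let $E(t,\ell)=\{X(t)\ge\ell,\ X(t)\ge X(t-1)-1\}$. Stepping back in time until the second inequality holds gives, for $t\ge t_0\ge1$,
$$\mathbb P(X(t)\ge\ell)\le\sum_{0\le j\le t-t_0}\mathbb P\big(E(t-j,\ell+j)\big)+\mathbb P\Big(\sup_{[0,t_0]}X\ge\ell+t-t_0\Big). \tag{7}$$
In each application $\sup_{[0,t_0]}X$ has all moments. The last term therefore contributes nothing to tails or moments as $t\to\infty$.

**Lemma 1.** *There is a constant $L\ge aT_1$ such that $\mathbb P(e^{u(t)}\ge\ell)\le Ce^{-cn\ell}$ for large $t$ and all $\ell\ge e^L$. Hence $e^u$ and $y$ are $O_*(1)$, and the increments of $M$ over bounded intervals are $O_*(\sqrt n)$.*

*Proof.* Take $X=e^u$ and $\ell\ge1$. On $E(t,\ell)$ we have $u(t)-u(t-1)\ge-\ln2$, so $A(t-1,t]\le Cn$. By (6), $\Lambda(t-1,t]\ge cn\ell$. Then (3) with $g=-1$ gives $\mathbb P(E(t,\ell))\le e^{n(C-c\ell)}$. Apply (7), whose last term is zero for large $t$ by (5). Suprema of $e^u$ over unit intervals are also controlled by (5). The bound on $M$ is the Burkholder–Rosenthal inequality. ∎

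Let $K$ be the fundamental solution of $K'=-a\,\nu*K$, with $K(0)=1$ and $K=0$ on $(-\infty,0)$. Call $a$ *linearly stable* if every root of $\lambda+a\sum_i\nu_ie^{-\lambda\tau_i}=0$ has negative real part. Then $K$ and $K'$ decay exponentially, and $\int K=1/a$. Every $a\le1$ is linearly stable, since a root with $\operatorname{Re}\lambda\ge0$ would satisfy
$$|\lambda|<|\lambda+a|=a\Big|\sum_i\nu_i(1-e^{-\lambda\tau_i})\Big|\le a|\lambda|.$$

Put $x=-u$ and $\psi=\nu*(e^u-1-u)\ge0$. Then (1) reads
$$dx=-a\,\nu*x\,dt+a(\psi+bQ)\,dt+(a/n)\,dM.$$
By variation of constants, $x=z+\zeta$, where
$$z(t)=a\int_0^tK(t-r)(\psi+bQ)(r)\,dr,\qquad \zeta(t)=x_0(t)+\frac an\int_0^tK(t-r)\,dM(r), \tag{8}$$
and $x_0$ solves the homogeneous equation with the given history.

**Lemma 2.** *If $a$ is linearly stable, then $\zeta=O_*(n^{-1/2})$. If $a\le a^\star$, there is $\kappa>0$ such that $K(t)\ge e^{-\kappa t}$ for $t\ge0$ and*
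$$z(t)\ge e^{-\kappa(t-r)}z(r)\ge0\qquad(0\le r\le t). \tag{9}$$

*Proof.* The stochastic integral in (8) equals
$$K(t)M(t)-\int_0^tK'(v)\big(M(t)-M(t-v)\big)\,dv.$$
Since $x_0\to0$, Lemma 1 gives the first claim.

If $a\le a^\star$, choose $\kappa>0$ with $\kappa=a\sum_i\nu_ie^{\kappa\tau_i}$. The function $J=e^{\kappa t}K$ jumps from 0 to 1 at time 0, and afterwards
$$J'(t)=a\sum_i\nu_ie^{\kappa\tau_i}\big(J(t)-J(t-\tau_i)\big).$$
This is a Volterra equation for $J'$ with non-negative kernel and forcing. So $J$ is nondecreasing, which gives the remaining claims. ∎

### B. With queue feedback

**Theorem 1.** *Consider (1) with $b>0$, $\gamma=1$ and arbitrary initial data.*

*(i) If $a\le a^\star$, then as $b\to0$ and $bN\to\infty$,*
$$1-\rho\sim\sqrt{b/2},\qquad \bar Q\sim1/\sqrt{2b}.$$

*(ii) If $a>a^\star$, there are $b_0,\beta_0,C>0$, depending only on $a$ and the RTT distribution, such that*
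$$\rho\le\frac{C}{bN}\qquad\text{whenever } b\le b_0\text{ and }\beta=abN\ge\beta_0.$$

#### 1) Below the threshold

Put $\varepsilon=\sqrt{b/2}\to0$ and $\theta=\varepsilon\sqrt N\to\infty$. Since $e^{u+\zeta}=e^{-z}$,
$$e^u\le e^{-z}+e^u|\zeta|=e^{-z}+O_*(N^{-1/2}). \tag{10}$$
In particular, $(y-1)^+=O_*(N^{-1/2})$.

*Step 1: $Q=O_*(\sqrt N)$.* Let $V(t)$ be the supremum of $A(r,r']-N(r'-r)$ over $r\le r'$ in the window $[t-T_1-2,t]$. By (10) and Lemma 1, $V=O_*(\sqrt N)$. Also $Q(r')\le Q(r)+V(t)$ in this window.

Apply (7) to $X=Q/\sqrt N$, and put $v=\ell/\sqrt N$. For large $t$, outside an event of probability $C_p\ell^{-p}$, we have $V(t)\le\ell\sqrt N/2$ and $|\zeta|\le v$ on the window. If $E(t,\ell)$ also holds, then $Q\ge\ell\sqrt N/2$ throughout the window. The link does not idle, so $A(t-1,t]\ge N-\sqrt N$. Since $bN$ is large, (8) gives
$$z\ge abe^{-\kappa}\ell\sqrt N/2\ge2v\quad\text{on }[t-T_1-1,t].$$
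Hence $y\le e^{-v}$ on $[t-1,t]$. By (3) with $g=v$, these events together have probability at most
$$\exp\big(\ell-N(v-1+e^{-v})\big)\le e^{-\ell}\qquad(\ell\ge6,\ N\ge36),$$
because $v-1+e^{-v}\ge\min(v,v^2)/3$. Now (7) bounds all moments of $Q(t)/\sqrt N$, and $V$ controls the supremum over a unit interval.

*Step 2: there is $c_0>0$ with $\mathbb P(z(t)<c_0\varepsilon)\le C_p\theta^{-p}$ for large $t$.* Take $c_0\le e^{-\kappa(1+T_1)}/2$. Outside an event of probability $C_p\theta^{-p}$, we have $|\zeta|\le\varepsilon/2$ on $[t-1-T_1,t]$. If also $z(t)<c_0\varepsilon$, then (9) gives $x\le\varepsilon$ there. So $y\ge1-\varepsilon$ on $[t-1,t]$, where $A$ then contains a Poisson process $A^\circ$ of rate $(1-\varepsilon)N$.

Cut $[t-1,t]$ into $\lfloor\theta^2\rfloor$ blocks of length $\theta^{-2}$ and a remainder. On a block rescaled to unit length, the increments of $\varepsilon(A^\circ(r)-Nr)$ converge to Brownian motion with drift $-1$. So, independently for each block and with probability at least $c$, the net input since the start of the block exceeds $1/\varepsilon$ throughout its second half.

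Outside a further event of probability $e^{-c\theta^2}$, we obtain $\int_{t-1}^tQ\ge c/\varepsilon$. Then $z(t)\ge2ace^{-\kappa}\varepsilon$ by (8). This is a contradiction if $c_0$ is small enough.

*Step 3: $\mathbb EQ(t)^p\le C_p\varepsilon^{-p}$ for large $t$.* By Steps 1 and 2, (9) and (10), with probability at least $1-C_q\theta^{-q}$ for any $q$,
$$y\le1-c\varepsilon\ \text{ on }[t-1,t],\qquad Q(t-1)\le c\varepsilon N/2.$$
On this event,
$$Q(t)\le\sup_{r\le t}\big(A^\circ(r,t]-(1-c\varepsilon/2)N(t-r)\big),$$
where $A^\circ$ now has rate $(1-c\varepsilon)N$. By the exponential martingale bound, this supremum exceeds $v$ with probability at most $e^{-c'\varepsilon v}$. Off the event, use Step 1, Hölder's inequality and $\sqrt N=\theta/\varepsilon$.

Now divide (4) by $N$. On an interval $I$ of bounded length, the boundary terms are $O(\theta^{-2})$ in mean and the martingale term is $O(\theta^{-1})$. Hence, for such intervals at large times,
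$$\mathbb E\Big|\int_I\big(2(1-y)Q-y\big)\,dt\Big|=O(1/\theta). \tag{11}$$

*Step 4: a limit equation.* We have $\mathbb Eu(t)-u(0)=a\int_0^t\mathbb E(1-y-bQ)$, and $\mathbb Eu(t)$ is bounded above. Therefore
$$\langle1-e^u\rangle=\langle1-y\rangle\le b\bar Q\le C\varepsilon. \tag{12}$$

For each $(N,b)$, take any sufficiently large horizon $\mathcal T$, so that the initial period excluded above is negligible and $\mathcal T\to\infty$. Let $t$ be an independent uniform point of $[0,\mathcal T]$, and set
$$X_N(r)=\frac{x(t+r)}{\varepsilon},\qquad G_N(r)=2\varepsilon\int_t^{t+r}Q.$$
By (10) and (12), $\mathbb E(1-e^{-z(t+r)})\le C\varepsilon$ for each fixed $r$. So $z(t+r)/\varepsilon$ is tight. By (9), so is its supremum over any compact set of $r$.

Since $\zeta/\varepsilon=O_*(1/\theta)$, the process $X_N$ is locally bounded in probability. Thus, locally uniformly in probability,
$$\frac{1-y(t+r)}{\varepsilon}=(\nu*X_N)(r)+o(1),$$
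$$X_N(r)-X_N(0)=-a\int_0^r\nu*X_N+aG_N(r)+o(1).$$
Step 3 bounds $G_N'$ in $L^2$. So $(X_N,G_N)$ is tight, with continuous limit points $(X,G)$.

The limit $X$ is stationary, and $X\ge c_0$ by Step 2. Put $S=\nu*X$. By (11), $S\,dG=dr$. Hence
$$X'=-a\,\nu*X+a/S\quad\text{on }\mathbb R.$$

*Step 5: the limit is constant.* Apply variation of constants from a time tending to $-\infty$. The homogeneous part tends to zero in probability, by stationarity. So almost surely
$$S=k*(1/S),\qquad k=a\,\nu*K,$$
where $k$ is a probability density that vanishes below $T_0$ and is positive above it. In particular $c_0\le S\le1/c_0$, and $S$ is Lipschitz.

Let $m=\inf S$ and $m'=\sup S$. The equation gives $m'\le1/m$ and $m\ge1/m'$, so $m'=1/m$. Some limit $\tilde S$ of translates of $S$ solves the same equation and has $\tilde S(0)=1/m$. This forces $\tilde S=m$ on $(-\infty,-T_0]$. The equation at $-T_0$ then gives $m=1/m$. Thus $S\equiv1$ and $G(r)=r$.

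By Step 3, $G_N(1)$ is uniformly integrable, so $\mathbb EG_N(1)\to1$. Since the large horizons were arbitrary, $2\varepsilon\bar Q\to1$. By (12), $1-\rho\le(1+o(1))\varepsilon$. Conversely, $(1-y(t))/\varepsilon\to1$ in probability, and its negative part tends to zero in mean by (10). Fatou's lemma gives $1-\rho\ge(1-o(1))\varepsilon$. This proves (i). ∎

#### 2) Above the threshold

A rate that recovers from a low value now overshoots the capacity. The resulting queue drives $u$ down by an amount of order $\beta$, and the recovery starts again. We show that this cycle is much easier to enter than to leave.

Throughout, $b$ is small and $\beta$ is large. Put $\Gamma=\sqrt{N/b}$. Then $\Gamma$ is large, and
$$1/b=\Gamma/\sqrt{bN},\qquad N=\Gamma\sqrt{bN}=b\Gamma^2,\qquad \beta\le a\Gamma^2.$$
The queue drains at rate at most $N$. So for $0\le h\le N$, (5) gives
$$Q(t)\ge h\quad\Longrightarrow\quad u(t+1)\le u(t)+a-\frac{ah^2}{2\Gamma^2}. \tag{13}$$

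Let $\ell_*=aT_1+1$. Let $\mathcal H$ be the set of functions $\varphi\le-\ell_*$ on $[-T_1,0]$ such that $\varphi(0)=-\ell_*$ and $\varphi(r)-ar$ is nonincreasing. For $\varphi\in\mathcal H$, let $\bar u$ solve the fluid equation
$$\bar u'=a(1-\bar y),\qquad \bar y=\nu*e^{\bar u}, \tag{14}$$
with history $\varphi$.

**Lemma 3.** *If $a>a^\star$, there are $\eta\in(0,1/2]$ and $H<\infty$ such that each $\varphi\in\mathcal H$ admits a time $t_2\le H-2$ with*
$$\bar y\le1-\eta\ \text{ on }[0,t_2],\qquad \bar y\ge1+\eta\ \text{ on }[t_2+T_0/2,\ t_2+T_0].$$

*Proof.* We have $\bar y\le1/e$ on $[0,T_1]$, and $\bar y$ is continuous afterwards. Suppose $\bar y<1$ forever. Then $\bar x=-\bar u$ is positive and decreases to zero. Fix $a'\in(a^\star,a)$. Eventually $-\bar x'\ge a'\,\nu*\bar x$.

We use the classical oscillation argument [9]. Put $\kappa_0=0$ and $\kappa_{j+1}=a'\sum_i\nu_ie^{\kappa_j\tau_i}$. By induction, $-\bar x'/\bar x\ge\kappa_j$ eventually. Since $\kappa_1>0$ and $\kappa_{j+1}\ge(a'/a^\star)\kappa_j$, we get $\bar x(t-T_0/2)/\bar x(t)\to\infty$. But integrating the inequality over $[t,t+T_0/2]$ gives $\bar x(t)\ge(a'T_0/2)\,\bar x(t-T_0/2)$, a contradiction.

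So $\bar y$ first equals 1 at some $t_1>T_1$. Since $\bar u$ is strictly increasing on $[0,t_1]$, $\bar y$ is strictly increasing on $[T_1,t_1+T_0]$. Hence $t_2=t_1-T_0/4$ works for some $\eta$.

On compact subsets of $[T_1,\infty)$, $\bar y$ depends continuously, in the uniform norm, on $\varphi\in\mathcal H\subset L^1$. So the same $t_2$, with half the value of $\eta$, works near $\varphi$. By Helly's theorem $\mathcal H$ is compact in $L^1$, and a finite cover finishes the proof. ∎

Call a stopping time a *restart* if the history of $u$ at that time lies in $\mathcal H$ and $Q\le1/b$. Whenever $u$ first reaches a level from below, it has no jump and has non-negative left derivative. So $Q\le1/b$ at every such passage time.

**Lemma 4.** *There are $c_1\in(0,1/8]$ and $c_2>0$ such that, with $D=c_1\beta$, every restart $s$ satisfies*
$$\mathbb P\big(u(s+H)>-2D\mid\mathcal F_s\big)\le Ce^{-c_2\Gamma}.$$

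*Proof.* Shift $s$ to 0 and use $\bar u$ and $t_2$ from Lemma 3. Let $h=\delta_1\Gamma$, where $\delta_1$ is a small constant. Let $s'$ be the minimum of $t_2$ and the first time that $y>1-\eta/2$ or $Q>h$.

In (3), take $g=\vartheta(2Q_-+1)$ on $(0,s']$, with $\vartheta=\eta/(8h+4)$. Then $g\le\eta/4$, so $(e^g-1)y\le(1-\eta/4)g$ before $s'$. Outside an event of probability $e^{-\vartheta h^2/2}\le e^{-c\delta_1\Gamma}$,
$$\int_0^{s'}(2Q_-+1)\,dA\le\frac{h^2}2+\Big(1-\frac\eta4\Big)N\int_0^{s'}(2Q+1)\,dt.$$
With (4), and with $b$ small and $bN$ large, this gives
$$Q(s')^2+\frac{\eta N}2\int_0^{s'}Q\le b^{-2}+\frac{h^2}2+NH<h^2.$$
Hence $Q(s')<h$ and $b\int_0^{s'}Q\le2\delta_1^2/\eta$. By (3), also $\sup_{[0,s']}|M|\le\delta_1N$ outside an event of probability $2e^{-c\delta_1^2N}$.

Now
$$u-\bar u=-a\int(y-\bar y)-ab\int Q-\frac aNM,$$
and both $u$ and $\bar u$ are at most $aH$ up to time $H$. Gronwall's inequality gives $|u-\bar u|\le C\delta_1$ on $[0,s']$. Fix $\delta_1$ so small that $|y-\bar y|\le\eta/4$ on $[0,s'+T_0]$. Neither stopping condition has then occurred, so $s'=t_2$.

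It follows that $y\ge1+\eta/2$ on $[t_2+T_0/2,t_2+T_0]$. Given $\mathcal F_{t_2}$, the arrivals there are Poisson. So $Q(t_2+T_0)\ge\eta T_0N/8$ outside an event of probability $e^{-cN}$. By (5) and (13), $u(H)\le aH-c\beta$. Since $N\ge\Gamma$, the lemma follows. ∎

We say that the system is *collapsed* when $u\le-2D$.

**Lemma 5.** *Let $0<\delta\le1/2$ and $b\le\delta^2$. Let $s\le s'$ be stopping times with $y\le1-\delta$ on $[s,s')$ and $u\le L'$ on $[s,s']$, where $L'$ is a constant. Then*
$$\mathbb E[s'-s\mid\mathcal F_s]\le\frac2{a\delta}\Big(L'-u(s)+\frac{ab\,Q(s)^2}{2\delta N}\Big).$$

*Proof.* The process $F=u-abQ^2/(2\delta N)$ is at most $L'$. By (1) and (4), its drift is
$$a(1-y)-abQ+\frac{ab(1-y)Q}{\delta}-\frac{aby}{2\delta}\ge\frac{a\delta}2.$$
Apply optional stopping on bounded horizons, and then monotone convergence. ∎

**Lemma 6.** *From any stopping time $s_0\ge T_1$ with $u(s_0)\le L$, the system collapses within time $C\beta$ with conditional probability at least $ce^{-c_2\Gamma/2}$.*

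*Proof.* Define $C_1$ by $aC_1^2/2=L+2a+\ell_*+aT_1+1$. Fix $\delta\le1/4$ with $20C_1\delta\le c_2/2$.

We use the following observation twice. If $u\le L+a$ and $Q\ge N$, then (13) gives a collapse one time unit later. If instead $Q\le N$ and the system is not collapsed, then the bound in Lemma 5 with $L'=L+a$ is at most $C\beta$.

*Reaching high load.* Let $s_1=\inf\{t\ge s_0:\ y(t+T_0)>1-\delta\}$, which is a stopping time. By (6), $u\le L$ on $[s_0,s_1]$, so $u\le L+a$ up to time $s_1+T_0$. Apply Lemma 5 on $[s_0+T_0,s_1+T_0]$. With probability at least $1/2$, either a collapse or $s_1$ occurs within time $C\beta$. We continue in the second case.

*A short burst.* Put $h=C_1\Gamma$ and $d=h/(\delta N)$. For large $bN$, we have $h\le N$ and $d\le\min(T_0,\delta/a)$. By (6), $y\ge1-2\delta$ on $(s_1+T_0-d,\ s_1+T_0]$.

Given $\mathcal F_{s_1}$, the number of arrivals in this interval is Poisson with mean at least $(1-2\delta)Nd$. Since $Nd$ is large, Stirling's formula shows that it is at least $(1+\delta)Nd=Nd+h$ with probability at least
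$$e^{-20\delta^2Nd}\ge e^{-c_2\Gamma/2}.$$
In that case $Q(s_1+T_0)\ge h$, and (13) gives $u(s_1+T_0+1)\le-\ell_*-aT_1-1$.

*A restart.* By (5), $u<-\ell_*$ for the next $T_1$ time units. From then until $u$ reaches $-\ell_*$, we have $y\le1/e$. This passage time is a restart. By the observation and Lemma 5, either it or a collapse occurs within time $C\beta$, with probability at least $1/2$. Lemma 4 completes the proof. ∎

*Proof of Theorem 1(ii).* Start a new trial of Lemma 6 whenever the previous trial has ended and $u\le L$. This shows that, from any stopping time after $T_1$, the expected time spent in $\{u\le L\}$ before the next collapse is at most $C\beta e^{c_2\Gamma/2}$.

Let $r_1$ be the first collapse after $T_1$. Given $r_j$, let $r_j'$ and $r_j''$ be the next passage times of $u$ to $-D$ and to $-\ell_*$. Let $r_{j+1}$ be the first collapse at or after $r_j''+H$. If one of these times is infinite, the sequence ends.

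By (5), $r_j'-r_j\ge D/a\ge T_1$. So $r_j''$ is a restart, and at most $1+at/D$ cycles begin before time $t$. We bound the integral of $e^u1_{\{u\le L\}}$ over one cycle, conditionally on $\mathcal F_{r_j}$.

- On $[r_j,r_j']$, the integrand is at most $e^{-D}$.
- On $[r_j',r_j'']$, we have $y\le1/2$, and $Q\le1/b$ at each passage time. By Lemma 5 with $\delta=1/2$, each unit rise of the running maximum of $u$ takes mean time at most $C$. The expected integral is therefore at most $C\sum_{i\ge0}e^{-i}$.
- On $[r_j'',r_j''+H]$, the integral is at most $e^LH$.
- The rest of the cycle is nonempty with probability at most $Ce^{-c_2\Gamma}$, by Lemma 4. It contributes at most $C\beta e^{-c_2\Gamma/2}\le C$, since $\beta\le a\Gamma^2$.

The integral up to $r_1$ has finite mean, and Lemma 1 handles $\{u>L\}$. Thus
$$\rho=\langle e^u\rangle\le e^{-D}+C/D+Ce^{-cN}\le C/(bN).\qquad∎$$

### C. Without queue feedback

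We assume the following condition.

**(S)** The gain $a$ is linearly stable, and every solution of (14) with continuous history tends to zero.

For $a<1/2$ and any RTT distribution, convergence is proved in [6, Theorem 1, Case B]. For a common RTT, (14) is Wright's equation. It is linearly stable for $a<\pi/2$, and all its solutions then converge [16, Theorem 1.5]. So (S) holds in both cases.

Under (S), the only solution of (14) that is bounded on $(-\infty,0]$ is zero. Indeed, its $\alpha$-limit set is compact and invariant, hence contains zero, and zero is Lyapunov stable.

Put $\sigma^2=\int_0^\infty K^2$. We consider sequences with
$$N\to\infty,\qquad \varepsilon\to0,\qquad \varepsilon\ge N^{-k}\ \text{ for some fixed }k, \tag{15}$$
and again write $\theta=\varepsilon\sqrt N$.

**Theorem 2.** *Let $b=0$ and $\gamma=1-\varepsilon$, and assume (S) and (15). For arbitrary initial data, $\rho=1-\varepsilon$ and*
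$$\bar Q\le\begin{cases}(1+o(1))/(2\varepsilon)&\text{if }\theta\to\infty,\\ O(\sqrt N)&\text{if }\theta\text{ is bounded away from }0,\\ (\sigma+o(1))\sqrt{2N\ln(1/\theta)}&\text{if }\theta\to0.\end{cases}$$

*Proof. Step 1: the lower tail of $u$.* Apply (7) to $X=2x/a$, with $\ell$ above a large constant. On $E(t,\ell)$ we have $A(t-1,t]\ge n/2$. By Lemma 1 and the Poisson Chernoff bound,
$$\mathbb P\big(A(t-1-T_1,t]\ge n\ell/4\big)\le Ce^{-cn\ell}.$$
Outside this event, $E(t,\ell)$ implies $x\ge a\ell/4$ on $[t-1-T_1,t]$. The intensity on $[t-1,t]$ is then at most $ne^{-a\ell/4}$, and $n/2$ arrivals have probability at most $e^{-cn\ell}$.

So $u=O_*(1)$, and there is a constant $L'$ with $\mathbb P(\sup_{[t-1,t]}|u|>L')\le Ce^{-cn}$ for large $t$. Since $\mathbb Eu(t)$ is bounded, (1) gives $\rho=\gamma$.

*Step 2: linearization.* Fix $\delta\in(0,1)$. There are $W<\infty$ and $\delta'>0$ with the following property. If $|u|\le L'$ on $[t-W,t]$ and $M/n$ oscillates there by at most $\delta'$, then $|u|\le\delta$ on $[t-1,t]$. Otherwise, subtracting the martingale term and applying the Arzelà–Ascoli theorem would produce a nonzero bounded solution of (14) on $(-\infty,0]$.

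By Step 1 and (3), $\sup_{[t-1,t]}|u|>\delta$ therefore has probability exponentially small in $n$. Hence $\|\psi\|_p\le\delta\|x\|_p+C_{p,\delta}/n$, and (8) gives
$$\|x\|_p\le C_{p,\delta}\,n^{-1/2}+C\delta\|x\|_p.$$
For small $\delta$ we conclude that $x$ and $y-1$ are $O_*(n^{-1/2})$. Since $e^u-1-u\le u^2(1+e^u)$, both $\psi$ and $z$ are $O_*(1/n)$.

Let $M^\circ$ be the compensated Poisson process of rate $n$. Then $M-M^\circ$ is a difference of compensated counting processes with intensities $n(y-1)^\pm$. Its increments are therefore $O_*(n^{1/4})$. As in Lemma 2,
$$Z:=\frac nax=\xi+\Delta,\qquad \xi(t)=\int_{-\infty}^tK(t-r)\,dM^\circ(r),\qquad \Delta=O_*(N^{1/4}).$$

Since $dZ=dA-n\,dt$, the reflection formula gives
$$Q(t)=\sup_{0\le r\le t}\big(Z(t)-Z(r)-\varepsilon N(t-r)\big), \tag{16}$$
up to a term from $Q(0)$ whose mean vanishes as $t\to\infty$.

*Step 3: $\theta\to\infty$.* Since $Z=O_*(\sqrt N)$, the times $r\le t-1$ contribute at most
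$$C_p\sum_{j\ge1}N^{p/2}(j\varepsilon N)^{1-p}=O(\theta^{2-p}/\varepsilon)$$
to the mean of (16), for any $p>2$.

The supremum over $r\in[t-1,t]$ is $O_*(\sqrt N)$. With probability at least $1-C_p(\delta\theta)^{-p}$, the intensity on this interval is at most $N(1-(1-\delta)\varepsilon)$. The supremum is then dominated by a stationary M/D/1 workload, whose mean is at most $1/(2(1-\delta)\varepsilon)$. The complementary event contributes $o(1/\varepsilon)$, by Hölder's inequality. Now let $\delta\to0$.

*Step 4: the other cases.* Put $\mu=\varepsilon N/2$. Since $\mathbb EZ(t)=O(N^{1/4})$, (16) gives, for large $t$,
$$\mathbb EQ(t)\le O(N^{1/4})+\mathbb E\sup_{0\le r\le t}\big(|\Delta(r)|-\mu(t-r)\big)+\mathbb E\sup_{r\le t}\big(-\xi(r)-\mu(t-r)\big).$$
Split the suprema into unit intervals. As $t\to\infty$, the first expectation is at most
$$N^{1/3}+C_p\sum_{j\ge0}N^{p/4}(N^{1/3}+j\mu)^{1-p}.$$
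By (15), this is $O(N^{1/3})$ for large $p$.

For the second, Campbell's formula gives $\ln\mathbb Ee^{\vartheta\xi(0)}=(1+O(\vartheta))\,n\sigma^2\vartheta^2/2$ as $\vartheta\to0$. Also $d\xi=-a\,\nu*\xi\,dt+dM^\circ$. By Doob's and Jensen's inequalities, the oscillation $\Omega$ of $\xi$ on an interval of length $\omega\le1$ satisfies $\mathbb Ee^{\vartheta\Omega}\le Ce^{C\omega n\vartheta^2}$ for $0<\vartheta\le1$. Hölder's inequality and a sum over a grid of small fixed mesh $\omega$ then give, for each $\delta>0$ and all sufficiently small $\vartheta>0$,
$$\mathbb E\exp\Big(\vartheta\sup_{[0,1]}(-\xi)\Big)\le C_\delta\,e^{(1+\delta)N\sigma^2\vartheta^2/2}.$$

Sum over unit intervals and apply Jensen's inequality. The second expectation is at most
$$\frac{(1+\delta)N\sigma^2\vartheta}2+\frac1\vartheta\ln\Big(C_\delta\Big(1+\frac1{\vartheta\mu}\Big)\Big).$$
Take $\mathcal L=\ln(e+1/\theta)$ and $\vartheta=\sigma^{-1}\sqrt{2\mathcal L/N}$, which tends to zero by (15). Then $\vartheta\mu\ge c\theta$, and the bound is at most
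$$\sigma\sqrt{2N\mathcal L}\,\big(1+\delta+C_\delta/\mathcal L\big).$$
Both remaining cases follow. ∎

### D. Impact of queue feedback

We now let the router use the queue in any way. A *protocol* is a filtration and an adapted arrival process whose intensity at time $t$ is $\mathcal F_{(t-T_0)^+}$-measurable and locally integrable in mean. It may be nonlinear, randomized and dependent on the whole past. The queue evolves as in (1), and $\rho=\limsup_{t\to\infty}\mathbb EA(0,t]/(Nt)$. Every form of RCP above is a protocol.

**Theorem 3.** *Under (15), any sequence of protocols with $\rho\ge1-\varepsilon$ satisfies*
$$\bar Q\ge\begin{cases}(1-o(1))/(2\varepsilon)&\text{if }\theta\to\infty,\\ (c_{\theta_0}-o(1))\sqrt N&\text{if }\theta\le\theta_0,\\ (1-o(1))\sqrt{2T_0N\ln(1/\theta)}&\text{if }\theta\to0,\end{cases}$$
*where $c_{\theta_0}>0$.*

*Proof.* Assume $\bar Q<\infty$. Since $\mathbb EQ(t+r)\ge\mathbb EQ(t)-Nr$, this forces $\mathbb EQ(t)=O(\sqrt t)$. The unused capacity is
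$$I(r,r']=Q(r')-Q(r)-A(r,r']+N(r'-r).$$
Take horizons $\mathcal T\to\infty$ along which $\rho$ is approached. Move the time origin to an independent uniform point of $[0,\mathcal T]$. For $0\le r\le r'\le T_0$,
$$\mathbb EQ(r)\le\bar Q,\qquad \mathbb EI(r,r']\le\varepsilon N(r'-r),\qquad \mathbb EA(r,r']\ge(1-\varepsilon)N(r'-r). \tag{17}$$
Here we omit errors that vanish as $\mathcal T\to\infty$ with $N$ fixed. Given $\mathcal F_0$, the arrivals on $(0,T_0]$ are Poisson with a known mean measure $\Lambda$.

*The first two cases.* We adapt the convexity argument of [12] to noise that depends on the control. We may assume $\bar Q\le1/\varepsilon$. Fix $B\le T_0\theta^2$ and an integer $J$. For $0\le j\le J$, put
$$d=B/\theta^2,\qquad r_j=d(1-j/J),\qquad D_j=\varepsilon\big(\Lambda(r_j,d]-N(d-r_j)\big).$$
By (17), $\mathbb ED_j\ge-jB/J$ and $\mathbb E|D_j|\le2+B$.

Represent $A(r_j,d]-\Lambda(r_j,d]$, jointly in $j$, as $\Pi(\Lambda(r_j,d])$. Here $\Pi$ is a compensated unit Poisson process independent of $\mathcal F_0$. Replacing its argument by $\varepsilon^{-2}jB/J$ changes $\varepsilon\Pi$ by at most $\sqrt{\varepsilon|D_j|}$ in conditional mean. Since $Q(d)\ge A(r_j,d]-N(d-r_j)$ for every $j$,
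$$\varepsilon\bar Q\ge\mathbb E\max_j\big(\varepsilon\Pi(\varepsilon^{-2}jB/J)+D_j\big)-o(1).$$
By independence and Jensen's inequality, the bound remains valid with $\mathbb ED_j$ in place of $D_j$. Apply the central limit theorem and then let $J\to\infty$. With $\mathcal W$ a standard Brownian motion,
$$\liminf\varepsilon\bar Q\ge\mathbb E\max_{0\le r\le B}\big(\mathcal W(r)-r\big).$$
The right side is positive and tends to $1/2$ as $B\to\infty$. This proves the first case. For the second, increase $\varepsilon$ to $\theta_0/\sqrt N$ and take $B=T_0\theta_0^2$.

*The third case.* Fix $\delta\in(0,1)$, and put $N_0=T_0N$ and $m=(1-\delta)\sqrt{2N_0\ln(1/\theta)}$. Let $E$ be the event that $Q(0)\le\delta N_0$ and $\mathbb E[Q(T_0)\mid\mathcal F_0]\le m$. On $E$,
$$\Lambda(0,T_0]\le\mu:=N_0-Q(0)+m,\qquad (1-\delta)N_0\le\mu\le2N_0.$$
Also $I(0,T_0]\ge\mu-m-A(0,T_0]$. By (15), $m=O(\sqrt{N\ln N})$. The moderate deviation estimate for the Poisson law gives, uniformly on $E$,
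$$\mathbb P\big(I(0,T_0]\ge\sqrt N\mid\mathcal F_0\big)\ge\mathbb P\big(\mathrm{Poisson}(\mu)\le\mu-m-\sqrt N\big)\ge\theta^{1-\delta+o(1)}.$$
But $\mathbb EI(0,T_0]\le T_0\theta\sqrt N$ by (17), so $\mathbb P(E)\to0$. Markov's inequality gives
$$1-\mathbb P(E)\le\frac{\bar Q}{\delta N_0}+\frac{\bar Q}m.$$
Hence $\bar Q\ge(1-o(1))m$. Let $\delta\to0$. ∎

Let $Q_{\min}(N,\varepsilon)$ be the infimum of $\bar Q$ over protocols with $\rho\ge1-\varepsilon$. Theorems 2 and 3, applied along subsequences, give the following.

**Corollary 1.** *Under (S) and (15), the ratio $\bar Q/Q_{\min}$ for RCP without queue feedback stays bounded. It tends to 1 if $\theta\to\infty$, and its upper limit is at most $\sigma/\sqrt{T_0}$ if $\theta\to0$.*

In the regime of Theorem 1, the design target is $\varepsilon=\sqrt{b/2}$, so $\theta^2=bN/2\to\infty$. No use of the queue improves on rate mismatch alone there, to first order. For $a\le a^\star$, the two forms of RCP perform alike. For $a^\star<a<1/2$, the form without queue feedback is asymptotically optimal and the other collapses.

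### E. Impact of utilization

Under (15), the best possible mean queue changes its behavior when $\varepsilon$ is of order $N^{-1/2}$. For much larger $\varepsilon$, the queue fluctuates faster than feedback can act, and the open loop value $1/(2\varepsilon)$ cannot be improved. For much smaller $\varepsilon$, the optimum has order $\sqrt{N\ln(1/\theta)}$, which is far below $1/(2\varepsilon)$. Rate mismatch alone attains this order, because the logarithm of the rate already records the cumulative excess of arrivals, as (16) shows.

### F. Impact of parameter $a$

For a common RTT, [1] identifies $a=1/e$ as the gain with the fastest linear convergence without queue feedback. By Theorem 1, the same number is the largest gain that avoids collapse with queue feedback, when $b$ is small and $bN$ is large.

Unequal RTTs lower the threshold. If one tenth of the flows have ten times the RTT of the others, (2) gives $a^\star\approx0.21$. More generally, let a fraction $1/(2T)$ of the flows have RTT $T$, for an integer $T\ge2$, and let the others share the RTT that makes the mean 1. The denominator in (2) is at least $\max(1,e^{\kappa T}/(2T))$, so $a^\star\le\ln(2T)/T$. This proves the following.

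**Corollary 2.** *For every $a>0$, there is a population with two RTT values for which the collapse in Theorem 1(ii) occurs.*

Without queue feedback, any fixed $a<1/2$ satisfies (S) for every population. For a common RTT, the variance formula of [17] gives
$$\sigma^2=\frac{1+\sin a}{2a\cos a}.$$
This is smallest when $a=\cos a$, that is, at $a\approx0.739$. The factor in Corollary 1 for $\theta\to0$ is then below $1.24$.

## III. Conclusions

We studied RCP on one link with Poisson sources and fixed RTTs. When $b$ is small and $bN$ is large, its long-run behavior with queue feedback is decided by whether a recovering rate overshoots the capacity. This gives the exact threshold $a^\star\le1/e$, well inside the region of local stability. In the same regime, RCP without queue feedback is asymptotically optimal among delayed rate controls whenever (S) holds.

The collapse theorem concerns long-run averages. A system started near the fluid equilibrium may stay there for a long time, whereas one started at a restart collapses on its first overshoot with high probability. The proof uses queues of order $N$ and a rate with no positive floor, so it does not apply to a physically small buffer or a clamped rate. Theorem 1 also does not cover bounded $\beta$. These cases, networks of several links, and the exact optimum when $\varepsilon\sqrt N$ is of order one remain open here.
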